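# How Close to the Best Advice Can Online Facility Location Get? Tight Bounds in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In online facility location with multiple advice, an algorithm receives $k$ suggested solutions before the clients arrive. We determine how close it can come to the best of them when facilities have unit cost, the clients arrive in random order, and their number is known.

The answer depends on how an advice is charged. If it pays for all the facilities it suggests, a factor of $1+\varepsilon$ is achievable, and the optimal additive term is $2^{\Theta(1/\varepsilon)}\log k$. If it pays only for those it uses, the optimal term is $2^{2^{\Theta(1/\varepsilon)}}\log k$. Against the best subset of all the suggested facilities, no additive term suffices for small $\varepsilon$. For two advice sets, the better of which costs at most $B$, the optimal regret is $\Theta(B/\log B)$ under the first accounting and $\Theta(B/\log\log B)$ under the second.

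## 1 Introduction

Facility location is a standard way of clustering data when the number of clusters is not fixed beforehand. When the data arrive online, past solutions and learned models offer several candidate clusterings, and one would like to do as well as the best.

Almanza, Chierichetti, Lattanzi, Panconesi and Re [2021] formalized this problem. The algorithm is given advice sets $S_1,\dots,S_k$ with union $\mathcal S$. Their algorithm TAKEHEED is within a factor $O(\log|\mathcal S|)$ of the best solution contained in $\mathcal S$. They also show that a factor $\Omega(\log k/\log\log k)$ over the best advice is unavoidable.

That lower bound relies on an adversarial arrival order. In random order a constant ratio is possible without advice [Meyerson, 2001], although not one below 2 [Kaplan et al., 2023]. Advice therefore helps in this model only if little is lost in using it. We ask how small the loss can be.

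Three benchmarks occur in the work of Almanza et al.

- $\mathrm{FULL}$ is the cost of the best advice when it pays for every facility it suggests. This accounting is implicit in their Appendix E.
- $\mathrm{LAZY}$ is the cost of the best advice when each client goes to its nearest suggested facility and only the facilities used are paid for. This is the benchmark of their Appendix D.1.
- $\mathrm{OPT}(P,\mathcal S)$ is the cost of the best subset of $\mathcal S$ for the clients $P$. This is the benchmark of TAKEHEED.

**Our contribution.** We show that the three benchmarks behave very differently. For a benchmark $X$, let $A_X(\varepsilon,k)$ be the infimum of the numbers $a$ for which some randomized online algorithm guarantees
$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)X+a$$
on all instances with $k$ advice sets.

**Theorem 1.1.** *Assume unit facility costs, random arrival order and a known number of clients. There is an $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $k\ge2$,*
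$$A_{\mathrm{FULL}}=2^{\Theta(1/\varepsilon)}\log k,\qquad A_{\mathrm{LAZY}}=2^{2^{\Theta(1/\varepsilon)}}\log k,\qquad A_{\mathrm{OPT}(P,\mathcal S)}=\infty .$$
*The first and third lower bounds hold on the real line.*

The *regret* of an algorithm against $X$ is $\mathbb E[\mathrm{ALG}]-X$.

**Corollary 1.1.1.** *In the same model, let $k\ge 2$, and let $B$ be a known upper bound on the benchmark, with $B/\log k$ at least a large enough constant. The optimal worst-case regret is*
$$\Theta\Big(\frac{B}{\log(B/\log k)}\Big)\ \text{ against }\mathrm{FULL},\qquad \Theta\Big(\frac{B}{\log\log(B/\log k)}\Big)\ \text{ against }\mathrm{LAZY}.$$

Thus random order brings the ratio to the best advice down to $1+o(1)$ as $B/\log k$ grows. The convergence is slow, however. Experience with expert advice would suggest a regret of about $\sqrt{B\log k}$, whereas even $B^{0.99}$ is impossible with two advice sets on a line. Both the random order and the knowledge of the number of clients are necessary (Proposition 4.3).

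**Related work.** Without advice, the optimal ratio for $n$ clients in adversarial order is $\Theta(\log n/\log\log n)$ [Fotakis, 2008]. Mahdian et al. [2012] combine two facility location algorithms at the loss of a constant factor. Anand et al. [2022] give an $O(\log k)$-competitive framework for covering problems with $k$ predictions and apply it to facility location. These guarantees do not approach the cost of the best advice.

The closest guarantee of our form is due to Blum and Burch [2000]. For metrical task systems of diameter $\Delta$, they obtain a factor $1+\varepsilon$ with additive term $O(\Delta\log k/\varepsilon)$. In our problem, a single change of advice can cost as much as an entire solution.

In random order, Huang and Jiang [2026] obtain a ratio below 2.42 without advice, and Peng and Tang [2026] treat non-uniform costs. Both assume that $n$ is known. We share with Huang and Jiang the idea of comparing a client's distance with its arrival time. Online learning was used for random-order covering by Gupta et al. [2021, 2025].

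Our bounds for $\mathrm{LAZY}$ use tools developed for counting unseen species: moment matching [Raskhodnikova et al., 2009; Valiant and Valiant, 2011] and polynomial estimators [Orlitsky et al., 2016; Wu and Yang, 2019]. We are not aware of earlier bounds on the regret against multiple advice in random order.

## 2 Preliminaries

The algorithm knows a metric space with distance $d$, finite nonempty advice sets $S_1,\dots,S_k$, and the number $n$ of clients. The clients form a multiset $P$ and arrive in uniformly random order. Facilities can be opened at any point at cost 1; any uniform cost reduces to this case by scaling. Each client is irrevocably assigned on arrival to an open facility and pays its distance from it. The total cost is $\mathrm{ALG}$.

Let $c_j(p)$ be the point of $S_j$ nearest to $p$, with ties broken in a fixed way. Put
$$d_j(p)=d(p,c_j(p)),\qquad D_j=\sum_{p\in P}d_j(p),\qquad U_j=\{c_j(p):p\in P\}.$$
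Then
$$\mathrm{FULL}=\min_j\,(|S_j|+D_j),\qquad \mathrm{LAZY}=\min_j\,(|U_j|+D_j).$$
The minimum of $|F|+\sum_p d(p,F)$ is denoted by $\mathrm{OPT}(P)$ when $F$ is arbitrary, and by $\mathrm{OPT}(P,\mathcal S)$ when $F\subseteq\mathcal S$. Hence
$$\mathrm{OPT}(P)\le\mathrm{OPT}(P,\mathcal S)\le\mathrm{LAZY}\le\mathrm{FULL}.$$

An *$r$-packing* is a set whose pairwise distances exceed $r$. We write $\log$ for $\log_2$.

## 3 The Algorithm

Our algorithm, SCOUT, has a *full* version and a *lazy* version. Fix an even integer $W\ge16$ and let $\gamma=1/\ln W$.

**Theorem 3.1.** *In the model of Section 2, the two versions of* SCOUT *satisfy, respectively,*
$$\mathbb E[\mathrm{ALG}]\le(1+22\gamma)\,\mathrm{FULL}+6+24\,W\ln W\ln k,$$
$$\mathbb E[\mathrm{ALG}]\le(1+13\gamma)\,\mathrm{LAZY}+6+2^{O(W^2)}\ln k .$$

SCOUT divides time into phases whose lengths grow by a factor of about $W$. Each phase is responsible for one range of distances and follows one advice. The advice is chosen by using the previous phase as a sample.

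The main step of the analysis splits the cost of each advice among the phases, in a way that does not depend on the algorithm's earlier choices. Changing advice then wastes only the cost near the boundaries between ranges. A random shift makes this an $O(\gamma)$ fraction of the total.

**Phases.** Draw $\theta$ uniformly from $[0,1)$ and put $r_i=W^{i-\theta}/n$. Let $I$ be the least $i\ge1$ with $r_i\ge1$. Define $\pi_i=1-e^{-r_i}$ for $0\le i<I$, and $\pi_I=1$.

Draw $n$ independent labels in $\{0,\dots,I\}$ with
$$\Pr[\text{label}=i\mid\text{label}\ge i]=\pi_i .$$
Sort the labels and hand them to the clients in order of arrival. Since the order is uniform, the labels of the individual clients are independent given $\theta$, and have this same law. Let $P_i$ be the clients with label $i$. The sets $P_{\le i}$, $P_{<i}$ and $P_{\ge i}$ are the corresponding unions.

In phase $i$, advice $j$ *activates* the set
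$$A_{ij}=\begin{cases}\{c\in S_j: d(c,P_{\le i})\le 2r_i\}&\text{in the full version,}\\ \{c_j(p):p\in P_{\le i},\ d_j(p)\le r_i\}&\text{in the lazy version.}\end{cases}$$
To *offer* a point in phase $i$ means to open a facility there, unless one is already open within distance $4r_{i-1}$.

**Algorithm 1** SCOUT

1. Open a facility at each client of $P_0$ as it arrives.
2. For $i=1,\dots,I$:
   1. Compute the scores $Y_{ij}$, defined below, from $P_{<i}$.
   2. Draw $j=j_i$ with probability $q_i(j)\propto\exp(-\eta\sum_{h=1}^iY_{hj})$.
   3. When $p\in P_i$ arrives, offer $c_j(p)$ if $d_j(p)\le r_i$, and otherwise open a facility at $p$. Assign $p$ to its nearest open facility.
   4. At the end of the phase, offer the points of $A_{ij}$ one by one.

**Scores.** The share of the service cost of $p$ that belongs to phase $i$ is
$$g_{ij}(p)=\begin{cases}0& d_j(p)\le r_{i-1},\\ d_j(p)& r_{i-1}<d_j(p)\le r_i,\\ 6r_i& d_j(p)>r_i.\end{cases}$$
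Define
$$G_{ij}=\sum_{p\in P_{\ge i-1}}g_{ij}(p),\qquad \widehat G_{ij}=\frac{1+\gamma}{\pi_{i-1}}\sum_{p\in P_{i-1}}g_{ij}(p),$$
$$V_{ij}=|\{p\in P_{<i}:d_j(p)>r_{i-1}\}|.$$
We also use the definition of $V_{ij}$ for $i=I+1$.

Fix a farthest-first traversal of $S_j$ [Gonzalez, 1985]. Let $M_j(r)$ be the length of its shortest prefix that has all of $S_j$ within distance $r$. The full version uses
$$Y_{ij}=\widehat G_{ij}+V_{ij}+M_j(r_{i-1}/2)-M_j(9r_i),\qquad \eta=\frac{\gamma}{24W}.$$

The lazy version cannot read the facility cost off the geometry of $S_j$, because most of $S_j$ may be unused. It takes
$$Y_{ij}=\widehat G_{ij}+V_{ij}+\widehat H_{ij},\qquad \eta=\frac{\gamma}{8\Gamma^2},\qquad\Gamma=48W^3\,3^{4W^2}.$$
Here $\widehat H_{ij}$, defined in Appendix C.2, predicts the cost due to the facilities that phase $i$ will reach for the first time. This extrapolation is the source of the second exponential.

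Theorem 3.1 is proved in Appendices A–C.

## 4 Lower Bounds

The following bounds hold in the model of Section 2. They apply to all randomized algorithms, with no limit on computation or on where facilities are opened.

**Theorem 4.1.** *Let $L\ge2$, $\kappa\ge1$ and $1\le m\le4^L$ be integers. There are $2^\kappa$ advice sets on the real line, and a distribution over client multisets of a fixed size, such that:*

*(i) every input has $\mathrm{FULL}=\mathrm{OPT}(P)\le(5L/3+5/6)\kappa m$;*

*(ii) every algorithm has $\mathbb E[\mathrm{ALG}-\mathrm{FULL}]\ge\kappa m/24$.*

The instance consists of chains of sites with growing gaps and shrinking populations. Such geometric sequences also appear in Fotakis [2008] and in Almanza et al. [2021, Theorems 4.2 and D.3]. We tune them so that the optimum opens every other site.

The correct parity is determined by a single client. However, the algorithm must open a facility as soon as the first of the roughly $4^L$ other clients arrives. It therefore loses a constant on a chain of cost $O(L)$, even when $4^L$ chains share the same parity.

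**Theorem 4.2.** *Let $L$ be a large enough integer, let $R=\lfloor2^{L/7}\rfloor$, and let $\kappa\ge1$ and $2^L\le m\le2^R$ be integers. There are a finite metric space, $2^\kappa$ advice sets, and a distribution over client multisets of a fixed size, such that:*

*(i) every input has $\mathrm{LAZY}\le2L\kappa m$;*

*(ii) every algorithm has $\mathbb E[\mathrm{ALG}-\mathrm{LAZY}]\ge\kappa m/25$.*

Here the parity is determined by which of two distributions has the smaller support. This stays hidden even when doubly exponentially many chains share it. Statistical hardness alone would not suffice, since the algorithm might recover its loss by improving on every advice elsewhere. We prevent this by embedding the distributions in a vertex cover instance whose best cover is one whole side.

**Proposition 4.3.** *Let $k=2$ and $\varepsilon<1/100$. On the real line, a factor of $1+\varepsilon$ is not achievable with any finite additive term in each of the following cases:*

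*(a) the benchmark is $\mathrm{OPT}(P,\mathcal S)$;*

*(b) the benchmark is $\mathrm{FULL}$, but the order is adversarial;*

*(c) the benchmark is $\mathrm{FULL}$, but $n$ is unknown.*

These three statements are proved in Appendix D. Together with Theorem 3.1 they give our main results.

**Proof of Theorem 1.1.** For the upper bounds, apply Theorem 3.1 with $W=2\lceil e^{22/\varepsilon}\rceil$.

For the lower bounds, let $\kappa=\lfloor\log k\rfloor$, repeating advice sets to obtain exactly $k$. Let $L=\lfloor1/(144\varepsilon)\rfloor$. Theorem 4.1 with $m=4^L$ gives
$$A_{\mathrm{FULL}}\ge\kappa m(1/24-3L\varepsilon)\ge\kappa4^L/48 .$$
Theorem 4.2 with $m=2^R$ gives
$$A_{\mathrm{LAZY}}\ge\kappa m(1/25-2L\varepsilon)\ge\kappa2^R/50 .$$
The last claim is Proposition 4.3(a). ∎

**Proof of Corollary 1.1.1.** Let $\kappa=\lfloor\log k\rfloor$ and $x=B/\kappa$.

For the upper bounds, take $W=\Theta(\sqrt x)$ in the full version. In the lazy version take $W=\Theta(\sqrt{\log x})$, with a constant small enough that the factor $2^{O(W^2)}$ is at most $\sqrt x$.

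For the first lower bound, take the largest $L$ with $3L4^L\le x$, and let $m=4^L=\Omega(x/\log x)$. For the second, take $L=7\lceil\log\log x\rceil$ and $m=\lfloor x/(2L)\rfloor$. Then $\log x\le R\le2\log x$, so $2^L=R^7\le m\le2^R$ for large $x$. In both cases the benchmark is at most $B$ and the regret is $\Omega(\kappa m)$. ∎

## 5 Conclusions

With uniform costs, random order and known $n$, one can match the best advice asymptotically, and we have determined the optimal regret up to constant factors. The lower bound for $\mathrm{LAZY}$ uses a specially built metric, and we do not know whether it holds in the plane. We also leave open the case of non-uniform facility costs.

# Supplementary Material

## A Properties of the Phases

Sums over $i$ range from $1$ to $I$ unless stated otherwise.

**Fact A.1.**

*(i) For $0\le i\le I$ we have $\pi_i\le r_i$, $\ 1-\pi_i\le e^{-r_i}$ and $\Pr[p\in P_{\le i}\mid\theta]\le2r_i$. For $i<I$ we also have $\pi_i\ge r_i/2$.*

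*(ii) For measurable $u\ge0$, $\ \mathbb E\sum_{i\in\mathbb Z}u(r_i)=\gamma\int_0^\infty u(r)\,dr/r$. In particular, $\mathbb E\sum_{i\in\mathbb Z:\,r_i<x}r_i=\gamma x$.*

*(iii) If $N(r)\ge0$ is nondecreasing, then $\int_0^\infty N(r)e^{-rN(r)}dr\le1$.*

*Proof.* Part (i) follows from the definitions and $\sum_{h\le i}r_h\le2r_i$. Part (ii) is a change of variables. For (iii), note that $rN(r)\ge\int_0^rN$. The integrand is therefore at most the derivative of $-\exp(-\int_0^rN)$, almost everywhere. ∎

Let $\mathcal F_i$ be generated by $\theta,P_0,\dots,P_i$, and let $\mathcal F_{-1}$ be generated by $\theta$. Given $\mathcal F_{i-2}$, each client of $P_{\ge i-1}$ lies in $P_{i-1}$ independently with probability $\pi_{i-1}$. Given $\mathcal F_{i-1}$, the choice $j_i$ is independent of $P_i$.

Call a random variable $\xi$ *$\lambda$-safe in phase $i$* if $\mathbb E[e^{\lambda\xi}\mid\mathcal F_{i-2}]\le1$.

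**Fact A.2.** *Suppose that, given $\mathcal F_{i-2}$, the variable $\xi$ is a sum of independent terms $\xi_a$ with $\lambda\xi_a\le1$ and $\mathbb E\xi_a+\lambda\mathbb E\xi_a^2\le0$. Then $\xi$ is $\lambda$-safe. Moreover, the sum of two $\lambda$-safe variables is $(\lambda/2)$-safe.*

*Proof.* The first claim follows from $e^x\le1+x+x^2$ for $x\le1$. The second follows from the Cauchy–Schwarz inequality. ∎

The next lemma combines the analysis of exponential weights [Freund and Schapire, 1997] with a standard exponential-moment argument (see Zhang [2006]).

**Lemma A.3.** *Let $\ell_{ij}$ be $\mathcal F_{i-1}$-measurable. Suppose that $\ell_{ij}-Y_{ij}$ is $\eta$-safe in phase $i$, for all $i$ and $j$. Then, for every $j$,*
$$\mathbb E\sum_i\ell_{ij_i}\le\mathbb E\sum_iY_{ij}+\frac{\ln k}{\eta}.$$

*Proof.* Condition on $\theta$. Let $\Psi_i=\sum_j\exp(-\eta\sum_{h=1}^iY_{hj})$, so that $\Psi_0=k$, and let $q_0$ be uniform. Then
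$$\frac{\Psi_i}{\Psi_{i-1}}\sum_jq_i(j)e^{\eta\ell_{ij}}=\sum_jq_{i-1}(j)e^{\eta(\ell_{ij}-Y_{ij})}.$$
Since $q_{i-1}$ is $\mathcal F_{i-2}$-measurable, the right side has expectation at most 1. Two applications of Jensen's inequality give
$$\mathbb E\ln(\Psi_i/\Psi_{i-1})+\eta\,\mathbb E\sum_jq_i(j)\ell_{ij}\le0 .$$
Sum over $i$ and use $\ln\Psi_I\ge-\eta\sum_iY_{ij}$. ∎

## B Properties of Algorithm SCOUT

The statements of this section hold for both versions.

**Fact B.1.** *At the end of phase $i$, every client of $P_{\le i}$ has an open facility within distance $2r_i$.*

Indeed, a client of phase 0 is served at distance 0. A client of phase $h\ge1$ is served at distance at most $r_h+4r_{h-1}\le2r_h$.

Let $O_i$ be the set of facilities opened by offers in phase $i$. Note that $O_i\subseteq A_{ij_i}$. Say that advice $j$ *misses* $p\in P$ in phase $i$ if $d_j(p)\le r_i$ and $c_j(p)\notin A_{ij}$. Let $Z_{ij}$ be the number of such clients.

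**Lemma B.2.** $\ \mathbb E[\mathrm{ALG}]\le6+\mathbb E\sum_i\big(G_{ij_i}+|O_i|+5r_iZ_{ij_i}\big).$

*Proof.* Phase 0 costs at most $n\pi_0\le1$ in expectation. Call $p$ *far* in phase $i\ge1$ if $d_{j_i}(p)>r_i$. Call it *covered* in phase $i$ if it is neither far nor missed by $j_i$.

Consider $p\in P_h$ with $h\ge1$. It is not missed in phase $h$. If it is far in phase $h$, its service cost is zero. Otherwise, let $i\le h$ be the first phase in which it is covered. The point $c_{j_i}(p)$ is offered in phase $i$, before $p$ is assigned. So $p$ pays at most
$$d_{j_i}(p)+4r_{i-1}\le d_{j_i}(p)\,\mathbf 1[r_{i-1}<d_{j_i}(p)\le r_i]+5r_{i-1}.$$
Charge the first term to phase $i$. If $i=1$, the second term is $5r_0$, and these amounts sum to at most 5. If $i>1$, charge the second term to phase $i-1$, where $p$ was far or missed.

Phase $i$ is thus charged only for clients of $P_{\ge i}$. It is charged at most $5r_i$ for a far or missed client, and at most $g_{ij_i}(p)$ for a covered one.

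It remains to count the facilities opened at far clients. Given $\mathcal F_{i-1}$ and $j_i$, a far client of $P_{\ge i}$ arrives in phase $i$ with probability $\pi_i\le r_i$. This raises its expected charge to at most $6r_i=g_{ij_i}(p)$. ∎

**Lemma B.3.** *The variable $G_{ij}-\widehat G_{ij}$ is $\lambda$-safe in phase $i$ for every $0<\lambda\le\gamma/(24W)$. Moreover,*
$$\mathbb E\sum_i\widehat G_{ij}+\mathbb E\sum_{i=1}^{I+1}V_{ij}\le(1+12\gamma)D_j .$$

*Proof.* Write $g=g_{ij}(p)$ and $\pi=\pi_{i-1}$, so that $g\le6r_i\le12W\pi$. A client $p\in P_{\ge i-1}$ contributes
$$\xi_p=g-(1+\gamma)\,g\,\mathbf 1[p\in P_{i-1}]/\pi .$$
We have $\xi_p\le12W$ and $\mathbb E\xi_p=-\gamma g$. Also $\mathbb E\xi_p^2\le(1+\gamma)^2g^2/\pi\le24Wg$. Hence Fact A.2 applies.

By Fact A.1(ii), $\mathbb E\sum_ig_{ij}(p)\le(1+6\gamma)d_j(p)$. The first expectation in the statement is therefore at most $(1+\gamma)(1+6\gamma)D_j$. By Fact A.1(i) and (ii), the second is at most
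$$\sum_p\mathbb E\sum_{i\in\mathbb Z:\,r_i<d_j(p)}2r_i=2\gamma D_j .$$
The bound follows because $\gamma\le1/2$. ∎

For a fixed advice $j$ and $c\in S_j$, we write
$$C_c(r)=\{p\in P:c_j(p)=c,\ d_j(p)\le r\},\qquad N_c(r)=|C_c(r)|.$$

## C Proof of Theorem 3.1

### C.1 The full version

The function $M_j$ is nonincreasing and takes values between $1$ and $|S_j|$. The prefix that defines $M_j(r)$ is an $r$-packing. Every $r$-packing in $S_j$ has at most $M_j(r/2)$ points, since a ball of radius $r/2$ contains at most one of them.

Let $\Phi_i$ be the largest size of a $3r_i$-packing in $P_{\le i}$. This potential does not depend on the advice, which is what allows SCOUT to change advice between phases.

**Lemma C.1.** *For $j=j_i$,*
$$|O_i|\le M_j(r_{i-1}/2)-M_j(9r_i)+V_{ij}+\Phi_i-\Phi_{i-1}.$$
*For every $j$, $\ \Phi_I\le M_j(r_I/2)+V_{I+1,j}$.*

*Proof.* Take a $3r_{i-1}$-packing of size $\Phi_{i-1}$ in $P_{<i}$. Discard its clients with $d_j(p)>r_{i-1}$, and replace every other client $p$ by $c_j(p)$. This gives an $r_{i-1}$-packing $O'\subseteq S_j$ with
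$$|O'|\ge\Phi_{i-1}-V_{ij}.$$
This construction works for every $j$ and also for $i=I+1$, which proves the second claim.

Next take a $9r_i$-packing of size $M_j(9r_i)$ in $S_j$. At most $\Phi_i$ of its points lie within $3r_i$ of $P_{\le i}$, because choosing such a client for each of them gives a $3r_i$-packing. Let $O''$ consist of the other points, so that
$$|O''|\ge M_j(9r_i)-\Phi_i.$$

We check that $O_i$, $O'$ and $O''$ are disjoint and that their union is an $r_{i-1}$-packing in $S_j$.

- By the offer rule, the points of $O_i$ are more than $4r_{i-1}$ from one another and from all facilities of earlier phases.
- By Fact B.1, each point of $O'$ is within $3r_{i-1}$ of a facility of an earlier phase. It is therefore more than $r_{i-1}$ from $O_i$.
- The points of $O_i\cup O'$ are within $2r_i$ of $P_{\le i}$. They are therefore more than $r_i$ from $O''$.

Hence $|O_i|+|O'|+|O''|\le M_j(r_{i-1}/2)$, which is the first claim. ∎

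**Lemma C.2.** *For every $j$, $\ \mathbb E\sum_ir_iZ_{ij_i}\le\gamma(2D_j+|S_j|)$.*

*Proof.* A client missed by any advice in phase $i$ has $d(p,P_{\le i})>r_i$. Consider such a client and the fixed advice $j$. Either $d_j(p)>r_i/2$, or $p$ belongs to a set $C_c(r_i/2)$ that is disjoint from $P_{\le i}$. By Fact A.1(i),
$$\mathbb E[Z_{ij_i}\mid\theta]\le|\{p:d_j(p)>r_i/2\}|+\sum_{c\in S_j}N_c(r_i/2)\,e^{-r_iN_c(r_i/2)} .$$
Multiply by $r_i$, sum over $i$, and apply Fact A.1(ii) and (iii). ∎

**Proof of Theorem 3.1, first bound.** Let $\ell_{ij}$ be $Y_{ij}$ with $\widehat G_{ij}$ replaced by $G_{ij}$. By Lemma B.3, the hypothesis of Lemma A.3 holds. Lemmas B.2, C.1 and A.3 give, for every $j$,
$$\mathbb E[\mathrm{ALG}]\le6+\frac{\ln k}\eta+\mathbb E\Big[\sum_iY_{ij}+\Phi_I\Big]+5\,\mathbb E\sum_ir_iZ_{ij_i}.$$
By the second claim of Lemma C.1, the expression in brackets is at most
$$\sum_i\widehat G_{ij}+\sum_{i=1}^{I+1}V_{ij}+M_j(r_0/2)+\sum_i\big(M_j(r_i/2)-M_j(9r_i)\big).$$
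By Fact A.1(ii), each unit drop of $M_j$ contributes at most $\gamma\ln18<3\gamma$ to the expectation of the last sum. Lemmas B.3 and C.2 now give
$$\mathbb E[\mathrm{ALG}]\le6+\frac{\ln k}{\eta}+(1+22\gamma)D_j+(1+8\gamma)|S_j|.\qquad∎$$

### C.2 The lazy version

Fix an advice $j$. Call $c\in S_j$ *fresh* in phase $i$ if $C_c(r_i)\cap P_{<i}=\emptyset$. Define
$$\varphi(x)=(1-e^{-x})(1+5e^{-x/2}),\qquad H_{ij}=\sum_{c\text{ fresh in phase }i}\varphi\big(r_iN_c(r_i)\big).$$

**Lemma C.3.** *We have*
$$\mathbb E\sum_i\big(|O_i|+5r_iZ_{ij_i}\big)\le\mathbb E\sum_i\big(V_{ij_i}+H_{ij_i}\big).$$
*For every $j$, $\ \mathbb E\sum_iH_{ij}\le(1+10\gamma)|U_j|$.*

*Proof.* Condition on $\mathcal F_{i-1}$ and on $j_i=j$.

If $c$ is not fresh, it is activated, so none of its clients is missed. Take $p\in C_c(r_i)\cap P_{<i}$. If $d_j(p)\le r_{i-1}$, then by Fact B.1 there is an open facility within $3r_{i-1}$ of $c$, and $c\notin O_i$. Otherwise $p$ is counted in $V_{ij}$. So at most $V_{ij}$ points of $O_i$ are not fresh.

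Now let $c$ be fresh, and put $x=r_iN_c(r_i)$. If $i<I$, then $c$ is activated with probability $1-e^{-x}$, and otherwise its $N_c(r_i)$ clients are missed. Its expected contribution is at most
$$1-e^{-x}+5xe^{-x}\le\varphi(x),$$
where we used $x\le2\sinh(x/2)$. If $i=I$ and $x>0$, the contribution is at most 1. In that case $x\ge1$, so the left side above is at least 1 and the same bound holds. If $x=0$, the contribution is zero. This proves the first claim.

For the second claim, only points $c\in U_j$ matter. We use $\varphi(x)\le(1-e^{-x})+5xe^{-x/2}$. The events "$c$ is fresh in phase $i$ and $C_c(r_i)\cap P_i\ne\emptyset$" are disjoint for different $i$. Given $\theta$ and freshness, such an event has probability at least $1-e^{-x}$. The terms $1-e^{-x}$ therefore contribute at most 1 in expectation. By Fact A.1(ii) and (iii), the other terms contribute at most
$$5\gamma\int_0^\infty N_c(r)e^{-rN_c(r)/2}\,dr\le10\gamma.\qquad∎$$

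To estimate $H_{ij}$ we use the approximation of monomials by Chebyshev polynomials, in the form given by Sachdeva and Vishnoi [2014].

**Lemma C.4.** *For every $r>0$ there is a function $\psi_r:\{0,1,2,\dots\}\to[-\Gamma,\Gamma]$, with $\psi_r(0)=0$, such that the following holds. If $N\ge0$ is an integer, $y\sim\mathrm{Bin}(N,1-e^{-r})$ and $v=e^{-rN}$, then*
$$\big|\mathbb E\psi_r(y)-v\,\varphi(WrN)\big|\le\gamma(1-v).$$

*Proof.* Let $a=4W^2$ and $u=v^{1/a}$. Then
$$v\,\varphi(WrN)=(1-u)\,u^a\,(1+u+\dots+u^{Wa-1})(1+5u^{Wa/2})=(1-u)\sum_sb_su^s,$$
where $b_s\ge0$, $\sum_sb_s=6Wa$, and all exponents satisfy $1\le s\le2Wa$.

Let $T_l$ be the Chebyshev polynomials, and let $\omega_s$ be a sum of $s$ independent random signs. The identity $2uT_{|l|}=T_{|l+1|}+T_{|l-1|}$ gives $u^s=\mathbb E\,T_{|\omega_s|}(u)$. Let $p_s(u)$ be this expectation with the terms $|\omega_s|\ge a$ dropped. Since $|T_l|\le1$ on $[0,1]$, Hoeffding's inequality gives
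$$|p_s(u)-u^s|\le2e^{-a^2/(2s)}\le2e^{-W}.$$

Write $(1-u)\sum_sb_sp_s(u)=\sum_{l=0}^a\beta_lu^l$. This polynomial differs from $v\,\varphi(WrN)$ by at most
$$48W^3e^{-W}(1-u)\le\gamma(1-v),$$
because $W\ge16$ and $u\ge v$. The absolute values of the coefficients of $T_l$ sum to at most $3^l$. Hence $\sum_l|\beta_l|\le12Wa\,3^a=\Gamma$. Also $\sum_l\beta_l=0$.

Finally, put
$$z_l=1-\frac{1-e^{-rl/a}}{1-e^{-r}}\in[0,1].$$
With the convention $0^0=1$, we have $\mathbb E z_l^y=e^{-rlN/a}=u^l$. So $\psi_r(y)=\sum_l\beta_lz_l^y$ has the required properties. ∎

Call $c$ *eligible* in phase $i$ if $C_c(r_i)\cap P_{<i-1}=\emptyset$, and let $y_c=|C_c(r_i)\cap P_{i-1}|$. Define
$$\widehat H_{ij}=\sum_{c\text{ eligible}}\Big(\psi_{r_{i-1}}(y_c)+2\gamma\,\mathbf 1[y_c>0]\Big).$$
The algorithm can compute this quantity from $P_{<i}$.

**Lemma C.5.** *The variable $H_{ij}-\widehat H_{ij}$ is $\gamma/(4\Gamma^2)$-safe in phase $i$. Moreover, $\mathbb E\sum_i\widehat H_{ij}\le(1+13\gamma)|U_j|$.*

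*Proof.* Condition on $\mathcal F_{i-2}$. The eligible points are then fixed, and their counts $y_c$ are independent binomials. A point is fresh exactly when it is eligible and $y_c=0$. Put $N=N_c(r_i)$ and $v=e^{-r_{i-1}N}=\Pr[y_c=0]$. The contribution of $c$ to $H_{ij}-\widehat H_{ij}$ is
$$\xi_c=\varphi(r_iN)\,\mathbf 1[y_c=0]-\psi_{r_{i-1}}(y_c)-2\gamma\,\mathbf 1[y_c>0].$$
By Lemma C.4,
$$-3\gamma(1-v)\le\mathbb E\xi_c\le-\gamma(1-v).\tag{1}$$
We have $|\xi_c|\le\Gamma+1$ and $\varphi(r_iN)^2\le36(1-v^W)\le36W(1-v)$. Therefore
$$\mathbb E\xi_c^2\le\big(36W+(\Gamma+1)^2\big)(1-v)\le4\Gamma^2(1-v),$$
and Fact A.2 gives the first claim.

By (1), $\mathbb E\sum_i(\widehat H_{ij}-H_{ij})$ is at most $3\gamma$ times the expected number of pairs $(i,c)$ in which $c$ is eligible and $y_c>0$. In such a pair $c\in U_j$, and $c$ is never eligible again. So there are at most $|U_j|$ pairs. Lemma C.3 gives the second claim. ∎

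**Proof of Theorem 3.1, second bound.** Let $\ell_{ij}=G_{ij}+V_{ij}+H_{ij}$. Lemmas B.2 and C.3 give $\mathbb E[\mathrm{ALG}]\le6+\mathbb E\sum_i\ell_{ij_i}$. By Lemmas B.3 and C.5 and Fact A.2, the variable $\ell_{ij}-Y_{ij}$ is $\eta$-safe. Lemma A.3 then yields, for every $j$,
$$\mathbb E[\mathrm{ALG}]\le6+\frac{\ln k}{\eta}+(1+12\gamma)D_j+(1+13\gamma)|U_j| .$$
Since $1/\eta=2^{O(W^2)}$, the bound follows. ∎

## D Lower Bounds: the Analysis

The notation of this section is independent of Appendices A–C.

### D.1 Chains

A *chain of scale $N$* has sites $y_0,\dots,y_T$, placed as the points $2^i/N$ of a line. There are $5N/6$ clients at $y_0$, and $\frac43N2^{-i}$ clients at $y_i$ for $i\ge1$. We require every point of the space that is not a site of the chain to be at distance at least $2^i/N$ from $y_i$.

The chain is *short* if $T=2L-1$ and *long* if $T=2L$. Its two *patterns* are
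$$\Pi_0=\{y_0,y_2,\dots,y_{2L-2}\},\qquad\Pi_1=\{y_1,y_3,\dots,y_{2L-1}\}.$$
The *trace* of a facility set $F$ is the set of sites of the chain that belong to $F$. The *chain cost* of $F$ is the size of its trace plus $\sum_pd(p,F)$, summed over the clients of the chain.

**Lemma D.1.**

*(i) On a short chain, the trace $\Pi_0$ costs $5L/3$ and the trace $\Pi_1$ costs $5L/3+1/6$. Every other trace costs at least $5L/3+1/6$, and at least $5L/3+1/3$ if it contains $y_{2L-1}$.*

*(ii) On a long chain, the trace $\Pi_1$ costs $5L/3+5/6$. Every other trace costs at least $5L/3+1$.*

*Proof.* Charge 1 to an open site. Charge to a closed site the service cost of its clients. Call $\{y_{i-1},y_i\}$ a *pair* if $y_{i-1}$ is open and $y_i$ is closed.

The closed site of a pair is charged $2/3$. Any other closed site $y_i$ with $i\ge1$ is at distance at least $\frac34\cdot2^i/N$ from $F$, so it is charged at least 1. If $y_0$ is closed, it is charged at least $5/6$. With $\rho$ pairs, the chain cost is thus at least
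$$T+1-\frac\rho3-\frac16\,\mathbf 1[y_0\notin F].$$
Equality holds for both patterns on a short chain, and for $\Pi_1$ on a long one.

Pairs are disjoint, so $\rho\le L$. On a short chain, $\rho=L$ only for $\Pi_0$. If $y_{2L-1}$ is open and $y_0$ is closed, the pairs lie within $y_1,\dots,y_{2L-2}$, and then $\rho=L-1$ only for $\Pi_1$. This gives (i).

On a long chain, $\Pi_1$ is the only trace with $\rho=L$ and $y_0$ closed. This gives (ii). ∎

**Fact D.2.** *Suppose that all clients lie in a known finite set of sites on the real line. Then we may assume that the algorithm opens facilities only at sites. The same holds for an offline optimum.*

*Proof.* Move a facility outside the convex hull of the sites to the nearest site. Replace a facility at a point $z$ between consecutive sites by one of these two, chosen at random with mean $z$. Keep all assignments. The distance to a client is affine between consecutive sites, so the expected cost does not increase. ∎

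### D.2 The bounds on the line

**Proof of Theorem 4.1.** Let $N=3\cdot4^{L-1}$. A long chain of this scale has $2^{2L-i}$ clients at $y_i$ for $i\ge1$, and so exactly one at $y_{2L}$.

Place $\kappa m$ copies of the sites $y_0,\dots,y_{2L}$ on the line, translated by distinct multiples of 10. Each copy has diameter less than $4/3$. By Fact D.2 we may restrict the space to the sites. Divide the copies into $\kappa$ *blocks* of $m$, and draw an independent fair bit $b$ for each block.

Every copy receives the clients of a short chain. We call these clients *regular*; their number is $\nu=10\cdot4^{L-2}+4^L-2\ge4^L$. The copy also receives one *witness*, located at $y_0$ if $b=0$ and at $y_{2L}$ if $b=1$.

There is one advice for each vector of $\kappa$ bits. In each copy it suggests the pattern indexed by the vector's bit for that block.

By Lemma D.1, $\Pi_b$ is the best trace in each copy, and every other trace costs at least $1/6$ more. For $b=1$ this is part (ii). For $b=0$ it follows from part (i), because the witness is free under $\Pi_0$ and opening $y_{2L}$ adds 1. This proves claim (i) of the theorem.

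The *excess* of a copy is what the algorithm pays for its sites and clients, minus the cost of $\Pi_b$. A client pays at least its distance to the final set of facilities. So the excess is nonnegative, and it is at least $1/6$ unless the final trace is $\Pi_b$.

Fix a copy, and let $p$ be its first regular client to arrive. With probability $\nu/(\nu+m)\ge1/2$, the client $p$ precedes all the witnesses of the block. Conditioned on this event, everything the algorithm has seen when it assigns $p$ is independent of $b$. There are two cases.

- A site of the copy is open when $p$ is assigned. The patterns are disjoint, so the first site opened lies outside $\Pi_b$ with probability at least $1/2$. The excess is then at least $1/6$.
- No site of the copy is open. Then $p$ pays more than 8, whereas it would pay less than $4/3$ under $\Pi_b$. The excess is at least $1/6$ whatever the final trace is.

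The expected excess of each copy is therefore at least $\frac12\cdot\frac12\cdot\frac16=\frac1{24}$. ∎

**Proof of Proposition 4.3.** (a) Use the inputs above with $L=2$ and $m=1$. Give just two advice sets: one suggests $\Pi_0$ everywhere, and the other suggests $\Pi_1$ everywhere. Their union contains the optimum, which costs at most $25\kappa/6$. The bound $\kappa/24$ on the expected excess did not use the advice. Let $\kappa\to\infty$.

(b) Take $L=2$, $\kappa=1$ and arbitrary $m$, and present the witnesses last. The same argument gives expected excess at least $m/12$, while $\mathrm{FULL}\le25m/6$. Let $m\to\infty$.

(c) Take $m$ distant pairs of sites, with the two sites of each pair at distance $1/N$. One advice contains one site per pair, and the other contains all the sites. Draw either $mN$ or $4mN$ clients independently and uniformly from the sites. Given the multiset of clients, their order is uniform. As $N\to\infty$ with $m$ fixed, the expected value of $\mathrm{FULL}$ is at most $3m/2+o(1)$ in the first case and at most $2m$ in the second.

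Apply Fact D.2. Let $z$ be the expected number of pairs that have both sites open after $mN$ clients. It is the same in the two cases.

In the first case such a pair costs at least 2, and any other pair costs at least $3/2-o(1)$. In the second case the corresponding bounds are 2 and $5/2-o(1)$. Indeed, a pair of the latter kind has already paid $1/2-o(1)$ for service, and it costs at least $3-o(1)$ if it never gets both facilities.

The two regrets are at least $z/2-o(1)$ and $(m-z)/2-o(1)$. One of them is at least $m/4-o(1)$. Let $m\to\infty$. ∎

### D.3 Hiding the size of a support

The next lemma follows the moment-matching method of Raskhodnikova et al. [2009]. Sharper sample bounds are known [Valiant and Valiant, 2011; Wu and Yang, 2019]. We include an explicit construction because we need all four properties together. Let $C=5000$.

**Lemma D.3.** *Let $R\ge3$ and $R^7\le m\le2^R$ be integers. There are distributions $\mu^-$ and $\mu^+$ on a set of $Cm$ elements such that:*

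*(i) every nonzero probability is at least $1/(Cm)$;*

*(ii) $|\operatorname{supp}\mu^+|\ge|\operatorname{supp}\mu^-|+2m$;*

*(iii) under either distribution, any $m$ elements have total probability at most $1/4$;*

*(iv) after a uniformly random relabeling of the elements, the sequences of $\lfloor m/R^6\rfloor$ independent samples from $\mu^-$ and from $\mu^+$ are at total variation distance $o(1)$ as $R\to\infty$, uniformly in $m$.*

*Proof.* For $a=1,\dots,R$ let
$$w_a=\prod_{b\ne a}\frac{b^4}{b^4-a^4},$$
where $b$ ranges over $1,\dots,R$. By Lagrange interpolation at 0,
$$\sum_aw_a=1,\qquad\sum_aw_aa^{4l}=0\quad\text{for }1\le l<R.\tag{2}$$
Furthermore,
$$\prod_{b\ne a}\frac{b^2}{|b^2-a^2|}=\frac{2(R!)^2}{(R-a)!\,(R+a)!}\le2,\qquad\prod_{b\ne a}\frac{b^2}{b^2+a^2}=2\prod_{b=1}^R\frac{b^2}{b^2+a^2}\le\frac{72}{a^6}.$$
Hence $\sum_a|w_a|a^4\le144\sum_aa^{-2}<240$.

For each sign, build a weighted set as follows. Take $4000m$ *padding* elements of weight 1. For every $a$ such that $w_a$ has this sign, add $\lfloor3m|w_a|\rfloor$ elements of weight $a^4$. The added weight is at most $720m$. Give the remaining elements weight 0, and normalize to obtain $\mu^\pm$.

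Properties (i) and (iii) follow at once. By (2), the support sizes differ by at least $3m-R\ge2m$, which is (ii).

For (iv), let $t=R^{-6}$. Draw a Poisson number of samples whose mean is $t$ times the total weight. With probability $1-o(1)$ there are at least $tm$ samples, so it suffices to compare these experiments. In them, an element of weight $x$ appears $\mathrm{Poi}(tx)$ times, independently of the others.

The *fingerprint* of a sample records, for each $l\ge1$, how many elements appear exactly $l$ times. After random relabeling, the sample is uniform among the sequences with its fingerprint. So we only need to compare fingerprints. The padding contributes independently and identically to both, and can be ignored.

Among the added elements of weight $a^4$, the number that appear is $\mathrm{Bin}(\lfloor3m|w_a|\rfloor,q_a)$, where $q_a=1-e^{-ta^4}$. Given this number, their multiplicities are independent, each distributed as $\mathrm{Poi}(ta^4)$ conditioned on being positive.

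Replace this number by a $\mathrm{Poi}(3m|w_a|q_a)$ variable. The total variation distance between $\mathrm{Bin}(N,q)$ and $\mathrm{Poi}(Nq)$ is at most $q$ [Barbour and Hall, 1984]. The distance between two Poisson laws is at most the difference of their means. All the replacements together therefore cost at most $2\sum_aq_a\le2/R$.

The entries of each fingerprint are now independent Poisson variables. The two means of entry $l$ differ by
$$3m\sum_aw_a\,e^{-ta^4}\frac{(ta^4)^l}{l!}.$$
Expand the exponential. By (2), all powers of $t$ below $R$ cancel. The absolute differences, summed over $l\ge1$, are thus at most
$$3m\sum_a|w_a|\sum_{l\ge R}\frac{(2ta^4)^l}{l!}\le1440\,m\,(2/R^2)^R\le1440\,(4/R^2)^R=o(1).\qquad∎$$

### D.4 The doubly exponential bound

All $o(1)$ terms below are as $L\to\infty$, uniformly in $m$ and $\kappa$. Since $R^7\le2^L\le m\le 2^R$, Lemma D.3 applies. Put
$$Q=L^2,\qquad\delta=\frac1{3Q},\qquad N=3Q\cdot4^{L-1},\qquad\sigma=|\operatorname{supp}\mu^-|.$$
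We use short chains of scale $N$, and call $y_{2L-1}$ the *tip* of a chain. Note that $2^{2L-1}/N=2\delta$ and that the last gap of a chain is $\delta$.

**The metric.** There are $\kappa$ blocks. Each consists of:

- two sets $X_0$ and $X_1$ of $Cm$ points each;
- $m$ short chains;
- $3C^2Qm$ *inner slots*, where a slot $e$ has a point $(e,x,x')$ for every $x\in X_0$ and $x'\in X_1$;
- $Q$ *outer slots* for each chain, where a slot $e$ has a point $(e,x,y)$ for every $x\in X_0$, with $y$ the tip of that chain.

The points of the slots are called *links*, and the last two coordinates of a link are its *ends*. The *core* consists of all the links, tips and sets $X_0,X_1$ of all the blocks.

A link is at distance $2\delta$ from each of its ends. Any other two distinct points of the core are at distance $3\delta$. This is a metric, since its nonzero distances lie in $[2\delta,3\delta]$. Attach each chain to the core at its tip and take shortest-path distances. Every point outside a chain is at distance at least $2\delta$ from its sites, so Lemma D.1 applies.

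**The input.** For each block, independently, draw a fair bit $b$. Let $\mu_b$ be a randomly relabeled copy of $\mu^-$ on $X_b$. Let $\mu_{1-b}$ be an independently relabeled copy of $\mu^+$ on $X_{1-b}$.

The input contains the clients of all the chains and one client for each slot. The client of a slot lies at a link whose end in $X_0$ is drawn from $\mu_0$. For an inner slot, its end in $X_1$ is drawn from $\mu_1$. All these draws are independent.

**The advice.** There is one advice for each vector of $\kappa$ bits. In a block where the vector has bit $b$, it suggests $X_b$ and the pattern $\Pi_b$ of every chain.

Consider the advice with the true bits. Each link client has exactly one end in it, and that end is its unique nearest suggested point. So at most $\sigma$ points of each $X_b$ are used. Hence $\mathrm{LAZY}\le B^*$, where
$$B^*=2\delta\cdot\#\{\text{slots}\}+\sum_{\text{blocks}}\Big(\sigma+m\Big(\frac{5L}3+\frac b6\Big)\Big).$$
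For large $L$,
$$B^*\le\kappa m\Big(\frac{5L}3+2C^2+C+1\Big)\le2L\kappa m.\tag{3}$$

For a facility set $F$ and a block, let $\alpha=\mu_0(X_0\setminus F)$ and $\beta=\mu_1(X_1\setminus F)$. Define the *central cost* of the block as
$$|F\cap X_0|+|F\cap X_1|+C^2m\,\alpha\beta .$$
The *adjusted cost* of a chain is its chain cost, plus $\alpha/3$ if its tip is not in $F$. Call a chain *wrong* if its trace is not $\Pi_b$. The next lemma shows that a loss on a wrong chain cannot be recovered elsewhere in the block.

**Lemma D.4.** *For every $F$, the central cost of a block plus the adjusted costs of its chains is at least*
$$\sigma+m\Big(\frac{5L}3+\frac b6\Big)+\frac1{12}\,\#\{\text{wrong chains of the block}\}.$$

*Proof.* By Lemma D.3(i),
$$|F\cap X_0|\ge|\operatorname{supp}\mu_0|-Cm\alpha,\qquad|F\cap X_1|\ge|\operatorname{supp}\mu_1|-Cm\beta .$$

Suppose that $b=0$. If $\beta\ge1/C$, then $|F\cap X_0|+C^2m\alpha\beta\ge\sigma$. If $\beta<1/C$, then $|F\cap X_1|\ge\sigma+m$ by Lemma D.3(ii). Either way the central cost is at least $\sigma$, and Lemma D.1(i) gives the claim.

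Suppose that $b=1$. By symmetry, $|F\cap X_1|+C^2m\alpha\beta\ge\sigma$ if $\alpha\ge1/C$, and $|F\cap X_0|\ge\sigma+m$ if $\alpha<1/C$. We distinguish two cases.

- $\alpha<3/4$. Then $|F\cap X_0|\ge m$ by Lemma D.3(iii). The central cost is thus at least $\sigma+m$, whether or not $\alpha\ge1/C$. Every chain costs at least $5L/3$, and the surplus $m$ exceeds $m(1/6+1/12)$.
- $\alpha\ge3/4$. The central cost is at least $\sigma$. By Lemma D.1(i), a wrong chain has adjusted cost at least $5L/3+1/3$ if its tip is open, and at least $5L/3+1/4$ otherwise. Both exceed the cost $5L/3+1/6$ of $\Pi_1$ by at least $1/12$. ∎

**Proof of Theorem 4.2.** Claim (i) follows from (3). For claim (ii), generate the arrival order by giving every client an independent uniform time in $[0,1]$. Let $F$ be the final set of facilities of the algorithm.

Call a client *early* if its time is at most $2^{-L}$. Call a chain *late* if at least $Q$ of its clients at $y_0$ are early, but none of its sites is open when the last early client is assigned. A chain *fails* if it is wrong or late. We prove two facts.

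*Fact 1.* $\ (1+6\delta)\,\mathbb E[\mathrm{ALG}]\ge\mathbb E[B^*]+\frac1{12}\,\mathbb E\,\#\{\text{failed chains}\}$.

Regard any facility opened between two assignments as opened in the step of the later client. Call a link client *exceptional* if a facility is opened in its step, or if its location belongs to $F$. Different link clients have different locations, so at most $2|F|$ are exceptional. Every link client pays at least
$$2\delta+\delta\,\mathbf 1[\text{neither end is open before its step}]-3\delta\,\mathbf 1[\text{it is exceptional}].$$

Condition on the bits, the relabelings, the times, the algorithm's coins and all previous clients. The ends of the next link client are then fresh draws. The quantities $\alpha$ and $\beta$ only decrease as facilities open. So the overall probability that neither end is open is at least $\mathbb E[\alpha\beta]$ for an inner slot, and at least $\mathbb E[\alpha\mathbf 1[\text{tip}\notin F]]$ for an outer slot. Here $\alpha$ and $\beta$ refer to the final set $F$.

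We have $\delta\cdot3C^2Qm=C^2m$ and $\delta Q=1/3$. In expectation, the middle terms therefore pay for the terms $C^2m\alpha\beta$ and $\alpha/3$ in the central and adjusted costs. The last terms subtract at most $6\delta|F|\le6\delta\,\mathrm{ALG}$.

Each chain client $p$ pays at least $d(p,F)$. Suppose that a chain is late but not wrong. Then at least $Q$ clients at $y_0$ paid at least $2\delta$ each, whereas $d(y_0,F)\le1/N\le\delta$. This adds at least $Q\delta=1/3$ beyond the chain cost. Summing Lemma D.4 over the blocks proves Fact 1.

*Fact 2. Every chain fails with probability at least $1/2-o(1)$.*

The expected number of early link clients in its block is $(3C^2+1)L^2m2^{-L}$. This is $o(m/R^6)$, because $R^6\le2^{6L/7}$. By Markov's inequality, there are at most $\lfloor m/R^6\rfloor$ of them with probability $1-o(1)$. The number of early clients at $y_0$ is binomial with mean $\frac58Q2^L$, so it is at least $Q$ with probability $1-o(1)$.

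Fix times with these two properties. Fix also the algorithm's coins and the inputs of the other blocks. The algorithm's behavior on the early clients then depends only on the ends of the early link clients of this block. These ends form two sequences of at most $\lfloor m/R^6\rfloor$ samples, one from $\mu_0$ and one from $\mu_1$, which are independent given $b$. By Lemma D.3(iv), their joint laws for $b=0$ and for $b=1$ are at distance $o(1)$.

Consider the event that some site of the chain is open when the last early client is assigned, and that the first site opened lies in $\Pi_b$. Since the patterns are disjoint, this event has probability at most $1/2+o(1)$. If it does not occur, the chain is late or wrong. This proves Fact 2.

Together the two facts give
$$(1+2/Q)\,\mathbb E[\mathrm{ALG}]\ge\mathbb E[B^*]+\kappa m\big(1/24-o(1)\big).$$
By (3) and $Q=L^2$, dividing by $1+2/Q$ reduces the right side by only $O(\kappa m/L)$. Since $\mathrm{LAZY}\le B^*$, for large $L$ we obtain
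$$\mathbb E[\mathrm{ALG}-\mathrm{LAZY}]\ge\kappa m\big(1/24-o(1)\big)\ge\kappa m/25 .\qquad∎$$
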